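# The Price of Certified Robustness for Graph Classification under Topological Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient robustness certificates for graph convolution networks (GCNs) are incomplete, and the usual remedy is to train a model that is easier to certify. We determine how much of the attack budget this remedy can recover in the worst case. If some one-layer network classifies a dataset robustly under a global budget of $r$ edge flips, then a classifier certified for $r/8$ flips can be built in polynomial time. With two layers no constant factor suffices, unless the polynomial hierarchy collapses. Under this assumption, for every $K$ there is a fixed two-layer GCN such that every polynomial-time certificate fails on infinitely many tasks: the GCN has 100% robust accuracy under $Kk$ flips, yet no polynomial-size classifier of any architecture has more than 51% certified accuracy under $k$ flips. For message passing of depth $L$ on graphs of fixed maximum degree $\Delta\ge4$, the optimal factor is $2^{\Theta(L)}$. The lower bound uses the same assumption. The upper bound is unconditional, and requires local budgets to be absent or at least $2\Delta$.

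## 1 Introduction

Graph convolution networks [GCNs, 1] are a standard model for graph classification, and a few added or removed edges can change their predictions [2]. Jin, Shi, Peruri and Zhang [3] developed certificates against such topological attacks under local and global budgets. They also observed that robust training substantially increases the number of certified graphs.

This raises the question of how far such training can go. *If some network is robust on the data, is there always a classifier whose robustness can be certified efficiently?* The hardness of verifying a given network does not settle the matter, because the learner may choose another network, or another kind of model. Indeed, for a finite set of vectors the answer is yes. The nearest neighbor rule attains the best uniform radius, and the triangle inequality certifies it.

Graphs present three obstacles. Firstly, their nodes arrive in an arbitrary order, so the corresponding nearest neighbor rule needs the graph edit distance, which is NP-hard. Secondly, a robust network need not have a useful Lipschitz constant or margin. Thirdly, a negative answer must exhibit a small robust network while excluding every architecture and every method of certification.

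We answer the question by bounding the *price of certification*, the factor by which the global budget must shrink before robustness can be replaced with certified robustness. Let $\Delta$ be the maximum degree of the clean graphs.

| Robust network | Local budgets it withstands | Price | Theorem |
|---|---|---|---|
| one layer, any degree | unrestricted | at most $8$ | 1(a) |
| $L$ layers | at least $2\Delta$ | at most $210\Delta^L$ | 1(b) |
| two-layer GCN | unrestricted | unbounded as $\Delta$ grows | 2 |
| $L$ layers, $\Delta=4$ | unrestricted | at least $2^{\Omega(L)}$ | 3 |
| one-layer GCN, $\Delta=4$ | node-dependent, at most $3$ | unbounded | 4 |

The upper bounds (Section 3) do not depend on the graph size or on the width and weights of the network. The lower bounds (Section 4) assume that the polynomial hierarchy does not collapse. They apply to all polynomial-size classifiers and all polynomial-time certificates, including randomized ones. All results in this paper are theoretical.

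**Related Work** Certificates against topological attacks have been based on duality and relaxation [3–5], smoothing [6], and voting over subgraphs [7]. Exact verifiers [8, 9] face a problem that is NP-complete even for a fixed network [9]. For feedforward networks, approximating the robust radius is also hard [10]. These hardness results keep the network fixed.

When a feedforward network may be replaced, certified universal approximation is possible [11–13], although it can be hard to reproduce a given function on its whole domain [12]. Separated data always admit a robust distance-based classifier [14]. Other works construct tasks on which robust classifiers are hard to learn or to evaluate [15, 16]. In our tasks the robust classifier is known in advance and runs in linear time, and a substitute need only agree with it on the data. We are not aware of an earlier separation of this kind for graph networks.

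Our upper bound uses an assignment distance of a familiar type [17–19], whose stability under edge flips is standard. The new step is a converse, which turns a small distance into a small attack against all networks of the given depth. It uses the observation of Bordenave and Caputo [20] that colored degrees determine neighborhood types. Our lower bounds combine the parity gadgets of Cai, Fürer and Immerman [21] with the linear encoding of label cover by Arora et al. [22]. Hardness of approximate isomorphism is known [23, 24], and [24] also uses parity gadgets. We additionally need one fixed, shallow network that separates the distant pairs robustly.

## 2 Preliminaries

A graph $G=(A,X)$ is simple and undirected, with nodes $1,\dots,n$, adjacency matrix $A$, and node features $x_i$. We write $N(i)$ for the neighbors of $i$. Let $\hat A=A+I$, let $\hat D$ be its diagonal degree matrix, and put $P=\hat D^{-1}\hat A$. With the normalization of [3], a two-layer GCN with average pooling computes

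$$F(G)=\tfrac1n\mathbf 1^\top\sigma\big(P\,\sigma(PXW_1)W_2\big)U,\tag{1}$$

where $\sigma$ is ReLU. A one-layer GCN computes $\frac1n\mathbf 1^\top\sigma(PXW_1)U$. For binary classification, the prediction is $0$ if $F(G)>0$, and $1$ otherwise.

Our upper bounds cover a larger class of models. Define node colors by

$$\chi_0(i)=x_i,\qquad \chi_{t+1}(i)=\big(\chi_t(i),\{\!\{\chi_t(j):j\in N(i)\}\!\}\big),$$

where double braces denote a multiset. The multiset of all $\chi_L(i)$ is the *depth-$L$ histogram*. A *depth-$L$ classifier* is any function of this histogram. This includes every network with $L$ rounds of message passing and a permutation-invariant readout [25, 26].

### 2.1 Threat model and certification schemes

An attack flips unordered pairs of nodes and leaves the features unchanged. It is admissible for $(\delta_l,\delta_g)$ if it makes at most $\delta_l$ flips at each node and at most $\delta_g$ flips in total. The local budget may vary by node. A classifier is *robustly correct* on $(G,y)$ if it returns $y$ after every admissible attack. Its *robust accuracy* on a distribution is the probability of this event.

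**Certificate.** A *certification scheme* consists of a polynomial $p$, a classifier $g_\theta$ for each bit string $\theta$, and a randomized polynomial-time verifier. The verifier receives $\theta$, a labeled graph, the budgets, and a witness $\omega$, where $|\theta|,|\omega|\le p(n)$. If $g_\theta$ is not robustly correct on this input, the verifier must accept with probability at most $1/3$ for every $\omega$. The input is *certified* if some $\omega$ is accepted with probability at least $2/3$. The probability of being certified is the *certified accuracy*.

We do not require that $\theta$ or $\omega$ be easy to find, or that $g_\theta$ be permutation invariant. The definition covers polynomial-size convex relaxations and branch-and-bound proofs, as well as smoothing with polynomially many samples.

## 3 Certifying Robustness by Neighborhood Matching

Fix $L\ge1$. Let $\nu_G(i)$ be the vector that counts the pairs $(\chi_{L-1}(i),\chi_{L-1}(j))$ over $j\in N(i)$. Define

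$$T(G,H)=\min_\phi\sum_i\big\|\nu_G(i)-\nu_H(\phi(i))\big\|_1,\tag{2}$$

where $\phi$ ranges over feature-preserving bijections between the node sets. If there is none, then $T=\infty$. The function $T$ satisfies the triangle inequality and depends only on the two depth-$L$ histograms. It is computed in polynomial time by color refinement and linear assignment.

**Lemma 1.** *Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge1$, and let $G'$ result from $k$ flips. Then $T(G,G')\le\Lambda k$, where $\Lambda=2$ for $L=1$ and $\Lambda=10\Delta^{L-1}$ for $L\ge2$.*

*Proof.* Take $\phi$ to be the identity. Each flipped pair contributes at most $2$ to (2), which settles $L=1$.

For $L\ge2$, let $S$ be the set of endpoints of the flips. By induction on $t$, the color $\chi_t(i)$ is unchanged if $i$ has distance at least $t$ from $S$ in $G$. Hence an unflipped edge contributes only if it has an endpoint within distance $L-2$ of $S$. There are at most $2k\Delta\sum_{t=0}^{L-2}(\Delta-1)^t\le2k\Delta^{L-1}$ such edges, and each contributes at most $4$. ∎

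Given a dataset $\{(G_s,y_s)\}$, let $g$ be the nearest neighbor rule for $T$. It is a depth-$L$ classifier, although not one of the form (1). By Lemma 1 and the triangle inequality, $g$ is robustly correct on $(G,y)$ under $k$ flips whenever

$$\min_{s:\,y_s=y}T(G,G_s)+2\Lambda k\;<\;\min_{s:\,y_s\ne y}T(G,G_s).\tag{3}$$

This is our certificate.

### 3.1 Characterizing the certificate's tightness: attacks from matchings

A small value of $T$ does not imply a small edit distance. For example, $T$ vanishes on any two $d$-regular graphs of equal size with constant features. However, an attacker only needs to equalize the histograms, and this is cheap.

**Lemma 2.** *(Proof in Appendix A.1) Suppose $T(G,H)<\infty$.*

*(a) If $L=1$, then at most $2T(G,H)$ flips, divided between $G$ and $H$, make their depth-one histograms equal.*

*(b) If both graphs have maximum degree at most $\Delta$, then at most $\frac{21}{2}\Delta\,T(G,H)$ flips in $G$ alone give it the depth-$L$ histogram of $H$. At most $2\Delta$ of these flips meet any node.*

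**Theorem 1.** *The classifier $g$ and the certificate (3) can be evaluated in time polynomial in $L$ and the sizes of the dataset and the input. They have the following guarantees.*

*(a) Let $L=1$. If some depth-one classifier is robustly correct on the whole dataset for $(\infty,r)$, then (3) certifies the whole dataset for every $k\le r/8$.*

*(b) Let all graphs in the dataset have maximum degree at most $\Delta$. If some depth-$L$ classifier is correct on the dataset and robustly correct on $(G_s,y_s)$ for $(2\Delta,r)$, then (3) certifies $(G_s,y_s)$ for every $k\le r/(210\Delta^L)$.*

*Proof.* Let $m$ be the distance from $G_s$ to the nearest graph with another label. Condition (3) reads $2\Lambda k<m$, so we may assume $m<\infty$. A depth-$L$ classifier assigns equal labels to equal histograms. In case (a), Lemma 2 therefore gives $r<2m$, and $4k\le r/2<m$. In case (b), it gives $r<\frac{21}2\Delta m$, and $20\Delta^{L-1}k<m$. ∎

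The guarantee extends from datasets to arbitrary distributions.

**Corollary 1.** *Fix $L$, $\Delta$ and a finite feature set. There is a certification scheme with the following property. Take any distribution on labeled $n$-node graphs with these features and maximum degree at most $\Delta$, and any depth-$L$ classifier $f$. Then some $g_\theta$ has certified accuracy for $(\infty,r/(210\Delta^L))$ at least the robust accuracy of $f$ for $(2\Delta,r)$. If $L=1$, the two budget pairs can instead be $(\infty,r/8)$ and $(\infty,r)$.*

*Proof.* The number $Q$ of possible colors is constant, so there are at most $(n+1)^Q$ histograms. Among the examples on which $f$ is robustly correct, keep one for each histogram, and let $\theta$ encode this dataset. Every such example has the same label and the same distances as its representative. Apply Theorem 1. ∎

## 4 Robustness That Cannot Be Certified

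For two $n$-node graphs $G^0$ and $G^1$, define a *task* by drawing $y\in\{0,1\}$ uniformly and presenting $G^y$ with its nodes in a uniformly random order. A constant classifier is robustly correct with probability $1/2$.

We say that $f$ has *certification gap $K$ at degree $\Delta$* if the following holds. For every certification scheme and every $\eta>0$, there are infinitely many tasks of maximum degree at most $\Delta$, with budgets $k=\Theta(n)$, such that

1. $f$ has robust accuracy $1$ for $(\infty,Kk)$;
2. every $g_\theta$ has certified accuracy at most $\frac12+\eta$ for $(1,k)$.

The constants in $\Theta(n)$ may depend on $f$. In the next three theorems, each network and its finite feature set are independent of $n$ and of the scheme.

**Theorem 2.** *Assume that the polynomial hierarchy does not collapse. For every $K\ge2$, some two-layer GCN of the form (1) has certification gap $K$ at a degree $\Delta$ with $\log\Delta\le K^{O(1)}$.*

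**Theorem 3.** *(Proof in Appendix A.2) Under the same assumption, there is $c'>0$ such that, for all sufficiently large $L$, some depth-$L$ network has certification gap $2^{c'L}$ at degree $4$. The network uses sum aggregation, multilayer ReLU updates, and average pooling.*

Together with Corollary 1, this shows that the price is $2^{\Theta(L)}$ for each fixed $\Delta\ge4$. The next result shows that some condition on the local budgets is necessary in the upper bounds.

**Theorem 4.** *(Proof in Appendix A.3) Under the same assumption, there are a one-layer GCN $f$ and local budgets $\delta_l(i)\le3$, determined by the feature and degree of $i$, with the following property. For every scheme and all $\eta,\epsilon>0$, there are infinitely many tasks of maximum degree $4$ on which $f$ has robust accuracy $1$ for $(\delta_l,\infty)$, while every $g_\theta$ has certified accuracy at most $\frac12+\eta$ for $(\delta_l,n^\epsilon)$.*

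### 4.1 From isomorphic attacks to uncertifiable tasks

**Lemma 3.** *Suppose a polynomial-time map sends the instances of an NP-hard promise problem to tasks with budgets. Suppose that on yes-instances, admissible attacks make $G^0$ and $G^1$ isomorphic, and that on no-instances they cannot. Unless the polynomial hierarchy collapses, for every scheme and every $\eta>0$, infinitely many tasks arising from no-instances have certified accuracy at most $\frac12+\eta$ for all $\theta$.*

*Proof.* On a yes-instance, random orderings of the two attacked graphs have the same distribution. If $g_\theta$ is robustly correct on an ordering of $G^y$, it returns $y$ on that ordering of the attacked graph. Its robust accuracies on the two classes therefore sum to at most $1$.

Suppose that all but finitely many tasks from no-instances admit certified accuracy above $\frac12+\eta$. The exceptions never arise from yes-instances, so they can be recognized by a finite table. For the other instances, use the following protocol.

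1. Merlin sends $\theta$.
2. Arthur publicly draws $O(\eta^{-2})$ examples from the task.
3. Merlin sends a witness for each example.
4. Arthur runs the verifier with its error reduced by repetition. He accepts if more than a $\frac12+\frac\eta2$ fraction of the examples pass.

By Hoeffding's inequality, Merlin can succeed with probability at least $2/3$ on no-instances, and at most $1/3$ on yes-instances. Public-coin protocols with constantly many rounds define the class AM [27]. Thus $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy [28]. ∎

### 4.2 A parity bit that survives small attacks

We use the following consequence of the PCP theorem for 3SAT-5 [29] and parallel repetition [30].

**Label cover.** There is $c\in(0,1]$ such that the following problem is NP-hard for every fixed $\ell\ge1$. The input is a bipartite graph on $\mathcal U\cup\mathcal V$, with degree $3^\ell$ on $\mathcal U$ and degree $5^\ell$ on $\mathcal V$. Each edge has a map $\pi_{uv}:\Sigma\to\Gamma$, where $|\Sigma|=7^\ell$, $|\Gamma|=2^\ell$, and every element of $\Gamma$ has at least two preimages. Labels $a_u\in\Sigma$ and $b_v\in\Gamma$ satisfy the edge $uv$ if $\pi_{uv}(a_u)=b_v$. In a yes-instance, some labeling satisfies all edges. In a no-instance, every labeling satisfies at most a $2^{-c\ell}$ fraction.

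Extend each $\pi_{uv}$ to a linear map $\mathbb F_2^\Sigma\to\mathbb F_2^\Gamma$ by $(\pi_{uv}z)_b=\sum_{a:\pi_{uv}(a)=b}z_a$. For $v\in\mathcal V$ and $y\in\mathbb F_2$, define

$$C_v^y=\Big\{(z_u)_{u\sim v}:\ \text{all }\pi_{uv}z_u\text{ equal one vector }t,\ \text{and }\textstyle\sum_bt_b=y\Big\}.$$

By surjectivity, these sets have a common size $C$, with $1\le C\le2^{35^\ell}$. Each coordinate $z_{u,a}$ equals $1$ on exactly half of $C_v^y$, because it can be flipped together with another coordinate that has the same image. The bit $y$ is recovered by

$$\operatorname{dec}_v(z)=\sum_{b\in\Gamma}\ \operatorname*{majority}_{u\sim v}\ (\pi_{uv}z_u)_b\pmod 2.\tag{4}$$

In a yes-instance, flipping the single coordinate $a_u$ for every $u$ exchanges $C_v^0$ and $C_v^1$ for all $v$. In a no-instance, many more changes are needed to mislead (4).

Given lists $I_u\subseteq\Sigma$, call $v$ *bad* if some $b\in\Gamma$ belongs to $\pi_{uv}(I_u)$ for more than half of the neighbors $u$ of $v$. The degree $5^\ell$ is odd. So if $v$ is not bad, then (4) returns $y$ on every vector obtained from an element of $C_v^y$ by changing listed coordinates. Put $\gamma=2^{c\ell}/400$.

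**Lemma 4.** *In a no-instance, if $\sum_u|I_u|\le\gamma|\mathcal U|$, then at most a tenth of $\mathcal V$ is bad.*

*Proof.* Give each bad $v$ a label $b_v$ that witnesses its badness. Let $E'$ consist of the edges $uv$ with $v$ bad and $b_v\in\pi_{uv}(I_u)$. Label each $u$ uniformly from $I_u$ when this list is nonempty. For a uniformly random edge, soundness and regularity give

$$\mathbb E\big[\mathbf 1_{E'}/|I_u|\big]\le2^{-c\ell},\qquad \mathbb E\big[\mathbf 1_{E'}|I_u|\big]\le\gamma,$$

where the first integrand is zero outside $E'$. By Cauchy–Schwarz, $\Pr(E')\le1/20$. The fraction of bad vertices is at most $2\Pr(E')$. ∎

### 4.3 The two-layer GCN

We now prove Theorem 2. Choose the least $\ell$ with $\gamma\ge K$, and put $k=|\mathcal U|$.

**The graphs.** Greedily color $\mathcal U$ by $\kappa$ so that distinct vertices within distance four in the label cover graph have different colors. The *type* of $v\in\mathcal V$ is the set $\{(\kappa(u),\pi_{uv}):u\sim v\}$. The numbers of colors and types are bounded in terms of $\ell$. Let $R=\lceil100(\gamma+7^\ell)5^\ell\rceil$. The graph $G^y$ has one-hot features and the following nodes.

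- For each $u\in\mathcal U$ and $a\in\Sigma$, there are two *literals* $(u,a,0)$ and $(u,a,1)$. All literals share one feature.
- For each such $(u,a)$, there is an *anchor* with feature $(\kappa(u),a)$, adjacent to $(u,a,1)$.
- For each $v\in\mathcal V$ and $z\in C_v^y$, there are $R$ *checks* whose feature is the type of $v$. They are adjacent to $(u,a,z_{u,a})$ for all $u\sim v$ and $a\in\Sigma$.

There are $M=RC|\mathcal V|\ge100(\gamma+7^\ell)k$ checks, and at most $0.03M$ other nodes. A check has a closed neighborhood of size $q=35^\ell+1$. A literal is adjacent to $D=3^\ell RC/2\ge q$ checks. Thus $n=\Theta(k)$, and the maximum degree is $D+1\le2^{2^{O(\ell)}}$, as required.

**Yes-instances.** In both graphs, delete the edge at the anchor of $(u,a_u)$ for every $u$. This is admissible for $(1,k)$. Now exchange the two literals of each $(u,a_u)$, and map the checks of $(v,z)$ to those of $(v,z')$, where $z'$ has the coordinates $a_u$ flipped. This is an isomorphism between the attacked graphs.

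**The network.** We first construct continuous maps $\Phi$ and $\Psi$, applied row by row, and use the score

$$F^\circ(G)=\tfrac1n\mathbf 1^\top\Psi\big(P\,\Phi(PX)\big).\tag{5}$$

A row $m$ of $PX$ is a probability vector indexed by features. The map $\Phi$ has one channel for each anchor feature $j$ and one for each type $\tau$:

$$\Phi_j(m)=m_j,\qquad \Phi_\tau(m)=m_\tau\max\Big\{0,\,1-2\sum_{\tau'}m_{\tau'}\Big\}.$$

The map $\Psi$ first replaces each channel value $s\in[0,1]$ by $\min\{1,2qDs\}$. Suppose the result is Boolean and exactly one type channel equals $1$. Then $\Psi$ reads $z_{u,a}$ from channel $(\kappa(u),a)$, evaluates (4) with the maps recorded in that type, and returns $(-1)^{\operatorname{dec}}$. It returns $0$ on other Boolean vectors, and is extended multilinearly to the cube. In particular, $|\Psi|\le1$.

**No-instances.** Consider an attack on $G^y$ with at most $\gamma k$ flips. Call a literal *heavy* if it meets at least $D/4$ flips. Call a check *spoiled* if it meets a flip or is adjacent in $G^y$ to a heavy literal. There are at most $8\gamma k/D$ heavy literals, so at most $10\gamma k\le M/10$ checks are spoiled.

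A literal that is not heavy has a closed neighborhood of size at most $2D$, at least half of which consists of checks. Its type channels therefore vanish, and each of its nonzero anchor channels is at least $1/(2D)$. At an unspoiled check, the only nonzero channel of $\Phi$ is its own type, with value at least $1/(2q)$.

Consequently, the clipped input to $\Psi$ at an unspoiled check is Boolean and identifies its type. Its channel $j$ equals $1$ exactly when one of its literals is adjacent to an anchor with feature $j$. Without an attack, a check of $(v,z)$ thus reads $z$.

We now turn the attack into lists. Suppose a flipped pair consists of an anchor with feature $(\kappa_0,a)$ and a literal belonging to $u'$. At most one $u\in\mathcal U$ of color $\kappa_0$ lies within distance two of $u'$. If there is one, put $a$ in $I_u$. Then $\sum_u|I_u|\le\gamma k$, and an unspoiled check can misread $z_{u,a}$ only if $a\in I_u$.

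By Lemma 4, at least $0.8M$ checks return $(-1)^y$. Hence the attacked graph satisfies

$$(-1)^yF^\circ\ \ge\ \frac{0.8M-0.2M-0.03M}{1.03M}\ >\ \frac12.$$

**Conversion to a GCN.** ReLU networks with one hidden layer uniformly approximate continuous functions on compact sets [31]. Approximate $\Psi$ within $1/8$ on the cube by such a network $\tilde\Psi$, which is Lipschitz. Then approximate $\Phi$ on the simplex closely enough that the output of $\tilde\Psi$ changes by at most another $1/8$. Since $P$ is row stochastic, these errors hold on every graph.

The output matrix of the approximation to $\Phi$ commutes with multiplication by $P$, so it can be merged into $W_2$. The rows of $PX$ sum to one. This supplies the first-layer biases, as well as a constant hidden unit for the remaining biases. We obtain a GCN of the form (1) with $|F-F^\circ|\le1/4$ and weights that depend only on $\ell$.

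On every no-instance, this GCN is robustly correct on both graphs for $(\infty,Kk)$. Lemma 3, applied with budgets $(1,k)$, completes the proof. ∎

**Conclusion** Under a global budget, robustness of a one-layer network can always be exchanged for a certificate at a constant loss. Unless the polynomial hierarchy collapses, this fails at two layers, and at bounded degree the optimal loss is exponential in depth. The dependence on the degree remains open. For two layers, our bounds are $(\log\Delta)^{\Omega(1)}$ and $O(\Delta^2)$.

## Broader Impact

Low certified accuracy need not indicate that robust models are unavailable, even after all architectures and efficient verifiers have been tried. Our hard tasks are artificial and involve large constants, so they do not predict the size of the gap on benchmarks. On a given dataset, Lemma 2 provides a computable limit on the robustness of all networks of a prescribed depth.

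# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 2

Identify the nodes of $G$ and $H$ through an optimal bijection in (2). Partition them into classes by their color $\chi_{L-1}^H$ in $H$. A *block* consists of all pairs between two given classes, or all pairs within one class. For an integer weighting $W$ of a block, write $\partial W(i)=\sum_jW_{ij}$.

Regard $W$ as a multigraph with $|W_{ij}|$ copies of the pair $ij$, each carrying the sign of $W_{ij}$. At every node, match positive with negative edge ends until one kind is exhausted. Following these matches partitions the edges into closed alternating trails and exactly $\frac12\|\partial W\|_1$ open alternating trails. A closed alternating trail contributes zero to $\partial W$.

**Part (a).** Here the classes are the feature classes. In each block, let $Z$ be the difference between the adjacency matrices of $G$ and $H$. The quantities $\|\partial Z\|_1$ sum to $T(G,H)$ over all blocks.

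Choose $Z'$ with entries in $\{-1,0,1\}$ and $\partial Z'=0$ to minimize $\|Z'-Z\|_1$. The zero weighting is feasible, so a minimizer exists. Decompose $W=Z'-Z$ into trails. Subtracting any collection of these signed edges from $Z'$ keeps all entries in range, and reduces the distance to $Z$ by the number of edges. By minimality, there are no closed trails.

We claim that every open trail has at most four edges. Otherwise, take five consecutive edges. After negating $Z$ and $Z'$ if necessary, their signs are $+,-,+,-,+$. Let $i$ and $j$ be the ends of this segment, possibly equal. Subtracting the segment from $Z'$ gives $Z''$ with $\partial Z''=-e_i-e_j$. It suffices to restore zero row sums by at most three unit changes, since that contradicts minimality.

If $i\ne j$, then $ij$ belongs to the block, because the segment has odd length. If also $Z''_{ij}\le0$, increase this entry and we are done. In the remaining cases, $i=j$ or $Z''_{ij}=1$. Choose $t$ with $Z''_{tj}=-1$. Then $t\notin\{i,j\}$, so $\partial Z''(t)=0$.

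The nodes $i$ and $t$ lie in the same class, and so belong to the same number $m$ of pairs in the block. Considering only pairs in the block, put

$$S_1=\{s:Z''_{is}\le0\},\qquad S_2=\{s:Z''_{st}\ge0\}.$$

The row sums give $|S_1|>m/2$ and $|S_2|\ge m/2$. Both sets lie in the class of $j$ with $j$ removed, which has at most $m$ nodes. They therefore share a node $s$. Increase the entry $is$, decrease $st$, and increase $tj$. These three pairs are distinct, all entries remain in range, and all row sums become zero. This proves the claim.

It follows that $\|Z'-Z\|_1\le2\|\partial Z\|_1$. Each unit change of an entry within $\{-1,0,1\}$ can be realized by one flip in one of the two graphs. After all blocks are treated, every node has the same number of neighbors of each feature in both graphs.

**Part (b).** In each block, let $B_G$ and $B_H$ be the edge sets of the two graphs. Let $E$ be the sum of $\|\partial B_G-\partial B_H\|_1$ over all blocks. We first show that

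$$E\le3T(G,H).\tag{6}$$

The quantity $E$ compares, at every node, the counts of the colors $\chi_{L-1}^H$ among its neighbors in $G$ and in $H$. If the neighbors in $G$ were counted by $\chi_{L-1}^G$ instead, the total would be at most $T(G,H)$. This replacement changes the total by at most $2\sum_{i\in S}\deg_G(i)$, where $S$ is the set on which the two colorings differ. For $i\in S$, the vectors $\nu_G(i)$ and $\nu_H(i)$ have disjoint supports. Hence $\sum_{i\in S}\deg_G(i)\le T(G,H)$, which proves (6).

In each block, choose an edge set $B'$ closest to $B_G$ subject to $\partial B'=\partial B_H$. Decompose $B'-B_G$ into trails. Again there are no closed trails. Consider an open trail whose positive edges are $s_1t_1,\dots,s_ht_h$, in the order and direction of traversal. The nodes $t_1,\dots,t_h$ are distinct, since a repetition would enclose a closed alternating trail that could be removed.

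If $h>2\Delta+1$, then some $t_p$ is neither $s_1$ nor a neighbor of $s_1$ in $B_G\cup B'$. Necessarily $p\ge2$. Undo the segment from $s_1$ to $t_p$, and insert the edge $s_1t_p$, which lies in the block. This preserves all degrees and brings $B'$ closer to $B_G$, a contradiction.

Each trail therefore has at most $2h+1\le4\Delta+3\le7\Delta$ edges. Let $G'$ be the union of the sets $B'$. By (6), it differs from $G$ in at most $7\Delta E/2\le\frac{21}2\Delta\,T(G,H)$ pairs. Both graphs have maximum degree at most $\Delta$, so at most $2\Delta$ flips meet any node.

Every node has the same number of neighbors in each class in $G'$ as in $H$. For $t\le L-1$, the color $\chi_t^H$ is constant on each class. Induction now gives $\chi_t^{G'}=\chi_t^H$ for all $t\le L$. ∎

### A.2 Proof of Theorem 3

We replace the checks of Section 4.3 by circuits. A *wire* $w$ is a pair of nodes $w^0,w^1$. A *link* between wires $w$ and $\bar w$ consists of the edges $w^0\bar w^0$ and $w^1\bar w^1$. An *XOR gate* with input wires $w_1,w_2$ and output wire $w_3$ has four nodes $(\alpha,\beta)\in\mathbb F_2^2$. The node $(\alpha,\beta)$ is adjacent to $w_1^\alpha$, $w_2^\beta$ and $w_3^{\alpha+\beta}$.

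**The graphs.** Take a label cover instance, and put $k=|\mathcal U|$ and $R=\lceil10\gamma5^\ell\rceil$. All trees below are balanced and binary.

For each $(u,a)$, build a *source*, which is a tree of linked wires. An anchor node is adjacent to the node $w^1$ of its root. The source has $R$ leaves for each neighbor $v$ of $u$.

For each $v$, build $R$ *checkers*, each using its own leaves of the sources. A checker has four stages.

1. For every $u\sim v$ and $b\in\Gamma$, a tree of XOR gates combines the leaves from the sources $(u,a)$ with $\pi_{uv}(a)=b$.
2. For every $b$, the $5^\ell$ resulting wires are the leaves of a *voting tree* of linked wires.
3. A tree of XOR gates combines the roots of the voting trees into one wire $w$.
4. A *reporter* node is adjacent to $w^y$ in $G^y$.

The sources and checkers partition the nodes, the maximum degree is $4$, and $n=\Theta(k)$ for fixed $\ell$. Directed from anchors to reporters, the circuit has depth $O(\ell)$.

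Consider the graph whose vertices are the anchors, wires, gates and reporters. It has maximum degree three, so ten tags suffice to distinguish vertices within distance two. The feature of a node records its role, its tag, and the tags of its at most two predecessors. The nodes of one wire share a feature, as do the nodes of one gate.

**Yes-instances.** Delete the anchor edges of the sources $(u,a_u)$ in both graphs. This is admissible for $(1,k)$. Assign the bit $1$ to all wires of these sources and $0$ to all wires of the other sources, and propagate the bits through the XOR gates. All leaves of the voting tree for $b$ receive $\mathbf 1[b=b_v]$, so this bit can be assigned to the whole tree. Every final wire then receives $1$.

Exchange the nodes of each wire with bit $1$, and translate the nodes of each gate by its two input bits. This is an isomorphism between the attacked graphs.

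**The network.** Each node holds an integer in $\{0,\dots,5^\ell\}$. Anchors always hold $1$, and all other nodes start at $0$. In each round, a node reads one input for each predecessor tag. This input is the largest value among its neighbors with that tag, or $0$ if there is none.

Gate nodes add their inputs modulo two. Interior nodes of a voting tree add their inputs, capped at $5^\ell$. The root nodes of a voting tree instead test whether the sum exceeds $5^\ell/2$. All other wire nodes and the reporters copy their input. After at least as many rounds as the circuit depth, a reporter with value $s$ scores $(-1)^s$, and every other node scores $0$. The classifier uses the sign of the average score.

There are finitely many states, and an update depends only on the node's state and the set of its neighbors' states. With one-hot states, this set is obtained by clipping the neighbor sum at one. Thus multilayer ReLU updates implement the rule exactly on all graphs.

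**No-instances.** Consider at most $\gamma k/2$ flips. They touch at most $\gamma k$ sources and checkers. Let $I_u$ contain the labels $a$ whose source $(u,a)$ is touched. By Lemma 4, at most a tenth of the vertices $v$ are bad. At most $\gamma k\le R|\mathcal V|/10$ checkers are touched.

In an untouched source, each node $w^\alpha$ settles to $\alpha$. Consider an untouched checker of a vertex $v$ that is not bad. For each $b$, more than half of the first-stage trees receive all their inputs from untouched sources, and their output nodes $w^\alpha$ settle to $\alpha$. The other output nodes always hold bits. Hence each root node $w^\alpha$ of a voting tree settles to $\alpha$, and the reporter settles to $y$.

At least four fifths of the reporters are therefore correct, so the network is robustly correct for $(\infty,\gamma k/2)$. Given a large $L$, choose $\ell=\Theta(L)$ so that the circuit depth is at most $L$. Then $\gamma/2\ge2^{c'L}$ for an absolute constant $c'>0$. Apply Lemma 3. ∎

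### A.3 Proof of Theorem 4

Exact cover by 3-sets is NP-complete even when each of the $3m$ elements belongs to exactly three sets [32]. There are then $3m$ sets. Let $G^0$ be the incidence graph. Let $G^1$ consist of $m$ disjoint stars, each with one set node and three element nodes, together with $2m$ isolated set nodes.

In both graphs, attach a private leaf to every element node and every set node. Add one isolated *offset* node, and enough isolated padding nodes that $n^\epsilon\ge6m$. Use six one-hot features, for elements, sets, the two kinds of leaves, the offset, and padding. An element node of degree four has local budget $2$, a set node of degree four has local budget $3$, and every other node has local budget $0$.

Given an exact cover, delete the incidence edges of the unused sets in $G^0$. These $6m$ flips are admissible and produce a copy of $G^1$.

Under admissible attacks, closed neighborhoods have at most eight nodes. The rows of $PX$ therefore range over a fixed finite set. Call a row *regular* if it is the row of one of the following:

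- a private leaf or a padding node;
- an element node whose only neighbors are its leaf and one set node;
- a set node with zero or three element neighbors.

A ReLU layer followed by a linear readout can interpolate arbitrary values on a finite subset of the simplex. Choose a one-layer GCN whose node score is $0$ on regular rows, $-1/2$ on the offset row, and $1$ on all other rows. Every admissible attack on $G^1$ has total score $-1/2$.

Suppose an admissible attack on $G^0$ has nonpositive total score. Then all rows except the offset row are regular. Every element or set node is adjacent to exactly one private leaf, so its row determines its kind and its neighbor counts. An element node cannot have the row of a leaf, since that would take three deletions. Each element node therefore has exactly one set neighbor, and has spent both of its flips on deletions. Each set node keeps either none or all three of its original elements. The sets that keep their elements form an exact cover.

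Thus, when no exact cover exists, the GCN is robustly correct on both graphs for $(\delta_l,\infty)$. Lemma 3 completes the proof. ∎
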